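# How a Shallow Transformer Learns to Match Unstructured Data: A Travelling Front and a One-Third Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In an unstructured prompt, the input $x_i$ and the label $y_i$ of an example occupy different tokens. Xing et al. (2024) give two constructions of two-layer transformers for linear regression on $D$ such examples in dimension $d$. The first relies on the attention mask alone and has risk $O(d/\log D)$. The second matches labels to inputs through positional encoding (PE) and has risk $O(d/D)$. We ask how training gets from the first to the second. We consider gradient flow on both key–query matrices from zero, with orthonormal absolute PE and fixed value matrices, and determine the whole learning curve with its leading constant. For fixed $d$, we prove that (1) the examples are matched in order, along a travelling front, and the risk decays like $t^{-1/3}$; (2) the attention of a matched label to its input decreases during this process, then jumps to one at a sharp time of order $D^3$; and (3) without the mask, progress starts later, but risk $O(d/D)$ is reached in time of order $D^2$.

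## 1 Introduction

Linear regression is a standard model problem for in-context learning (ICL). Much of its theory, e.g., Zhang et al. (2024), places each pair $(x_i,y_i)$ in one token. The experiments of Garg et al. (2022) instead use separate tokens, as in the unstructured prompt

$$
E_2=\begin{bmatrix}x_1&0&x_2&0&\cdots&x_D&0&x_{\rm q}\\0&y_1&0&y_2&\cdots&0&y_D&0\end{bmatrix}.
$$

Xing et al. (2024) identify two ways to learn from $E_2$. In their Theorem 2, the first layer attends uniformly. The mask then gives $x_i$ weight $1/(2i)$ at the token $y_i$, and these weights sum to about $\frac12\log D$. In their Theorems 5 and 6, a hand-designed PE matches every $y_i$ to $x_i$. Both results are constructions, and they leave two questions about training.

**From averaging to matching.** Uniform attention is what a zero key–query matrix produces, so training starts next to the first solution. Does it reach the second, and how fast?

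**The role of the mask in training.** The mask makes ICL possible without PE. When PE is available and the matching must be learned, does the mask still help?

For fixed $d$ and large $D$, the masked model passes through the following stages. The function $\kappa$ is given in (2).

| Training time | Risk to leading order |
|---|---|
| $1\le t\ll\log^3D$ | $d/\log D$ |
| $t=D^{3\alpha}$, $0<\alpha<1$ | $\big((d+1)^2\kappa(\alpha)/(3t)\big)^{1/3}$ |
| $t\ge t_D\sim\dfrac{dD^3}{3(d+1)(5d+4)}$ | $(d+1)/D$ |

We make three contributions.

- We determine the risk at every time $t\ge1$ up to a factor $1+o(1)$, uniformly in $d$. The layers are trained jointly and the softmax is exact. (Section 4)
- We locate the front, compute the attention scores on both sides of it, and show that a nearly one-hot matching appears abruptly at time $t_D$. (Sections 5.1 and 5.2)
- We solve the same problem without the mask. The masked model is ahead until time of order $D^{3/2}$, but needs a factor of order $D$ more time to finish. (Section 5.3)

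## 2 Related Works

**Theoretical studies.** Ahn et al. (2023) and Zhang et al. (2024) analyze linear attention on structured prompts, where there is no matching to learn. Xing et al. (2024) supply our prompt, architecture and two reference solutions. The closest training result for regression is that of Cheng et al. (2026), who analyze two-stage gradient descent for a reduced two-layer transformer with rotary PE.

Power laws can arise when many components are learned in order of importance, as in Michaud et al. (2023). There the ordering comes from the data distribution. Our data are isotropic and exchangeable, and the ordering comes from the mask. Liu et al. (2026) obtain a time exponent $1/3$ by a different mechanism, the growth of output logits under cross-entropy loss.

**Transformer architecture.** Matching $y_i$ to $x_i$ is the task of a previous-token head. Bietti et al. (2023) study the first gradient steps of such a head with absolute PE, and observe that early positions tend to be learned first. Nichani et al. (2024) prove that staged training recovers positional causal structure in Markov data. We follow them in using one-hot positions. Edelman et al. (2024), Chen et al. (2024) and Gibson et al. (2026) study induction heads with relative PE.

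Muşat et al. (2025) prove a quadratic emergence time in a three-parameter model of associative recall. They and Gibson et al. use symmetry to reduce the parameter space, as we do. In their reduced models, one parameter controls the matching at all positions. In ours, each position has its own parameters, and the positions interact through the second layer. To our knowledge, the resulting front, learning curve and sharp transition have not been derived before.

## 3 Notations and Architecture

**Data.** As in Xing et al. (2024), the inputs $x_1,\ldots,x_D,x_{\rm q}$ are independent $N(0,I_d)$ vectors. Each label is $y=\theta^\top x$, with an independent $\theta\sim N(0,I_d/d)$ for each prompt. We write $a=d+1$.

**Transformer architecture.** The embedded prompt is

$$
H=W_{in}E_2+P=\begin{bmatrix}E_2\\I_{2D+1}\end{bmatrix}.
$$

This PE distinguishes the positions but does not say which tokens belong together. The two layers are

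$$
O=H+W_{V,1}H\,\phi\big(H^\top W_{KQ,1}H+M\big),\qquad
\widehat y_{\rm q}=O_{d+1,:}\,O^\top W_{KQ,2}\,H_{:,2D+1}.
$$

Here $\phi$ is the column-wise softmax, and the mask $M$ lets token $j$ see tokens $1,\ldots,j$. The second layer is linear attention. Its query is the embedded query token, as in the statement of Theorem 2 of Xing et al. We take $W_{V,1}$ to be the projection onto the first $d$ coordinates, whereas they use a multiple of the identity.

**Training settings.** We run gradient flow on

$$
L=\mathbb E(\widehat y_{\rm q}-y_{\rm q})^2
$$

from $W_{KQ,1}=W_{KQ,2}=0$. The label–label entry $(W_{KQ,1})_{d+1,d+1}$ is held at zero, as in Assumption 1 of Xing et al. All other entries of both matrices are trained simultaneously at unit rate. Asymptotic notation refers to $D\to\infty$.

## 4 Training with Attention Mask

### 4.1 What the Transformer Computes

**Proposition 1 (Exact reduction).** *The flow exists for all $t\ge0$. Along it, the first-layer attention scores of the token $y_i$ do not depend on the data. They equal $p_i$ on $x_i$, a common value $q_i$ on each earlier input, and a common value $s_i$ on each of $y_1,\ldots,y_i$. For a scalar $\lambda=\lambda(t)$,*

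$$
\widehat y_{\rm q}=\lambda\,x_{\rm q}^\top\sum_i y_i\Big(p_ix_i+q_i\sum_{j<i}x_j\Big),
$$

*and*

$$
L=(1-\lambda T)^2+\lambda^2V,\qquad T=\sum_ip_i,\qquad V=a\sum_ip_i^2+d\sum_i(i-1)q_i^2.\tag{1}
$$

*In particular, $L\ge a/(a+D)$.*

The proof is in Appendix A. The value $a/(a+D)$ is the risk of one optimally tuned gradient step on the correctly paired examples.

### 4.2 Intuition: Why the Exponent Is One Third

This subsection is heuristic and is not used in the proofs. Let $r=1-\lambda T$, and measure time by the clock $d\tau=2\lambda r\,dt$. While $p_i$ is small, it satisfies $dp_i/d\tau\approx p_i^2$. The mask starts it at $1/(2i)$, so

$$
p_i\approx\frac1{2i-\tau}.
$$

Example $i$ is therefore matched at $\tau\approx2i$. Once $n\gg d+\log D$ examples are matched, $\lambda$ has order $1/n$ and $r$ has order $d/n$. Thus $\dot n\asymp d/n^2$, and the risk $d/n$ decays like $t^{-1/3}$.

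The leading constant depends on the level $\rho$ at which the matched scores stop growing. The risk barely depends on this level, because $\lambda$ compensates for it. The level is selected by a balance of three harmonic sums. With $\beta=d/a$, the balance is

$$
\underbrace{\frac\rho2\log D}_{\text{signal ahead of the front}}
\approx\underbrace{\frac\beta4\log\frac Dn}_{\text{noise ahead}}
+\underbrace{(1-\rho)\frac\beta4\log\sqrt n}_{\text{noise behind}}.
$$

For $n=D^\alpha$, its solution is

$$
\kappa(\alpha)=\frac{d(2-\alpha)}{4(d+1)+\alpha d},\qquad 0\le\alpha\le1.\tag{2}
$$

This function decreases from $d/(2d+2)$ to $d/(5d+4)$, and always lies in $[1/9,1/2)$.

### 4.3 The Learning Curve

**Theorem 1 (One-third law).** *Let $\alpha_t=\min\{1,\log(at)/(3\log D)\}$. Uniformly over $d\ge1$ and $t\ge1$,*

$$
L(t)=\Big(1+O\big((\log D)^{-1/2}\big)\Big)\,
\max\left\{\left[\Big(1+\frac{\log D}{d}\Big)^3+\frac{3t}{a^2\kappa(\alpha_t)}\right]^{-1/3},\ \frac a{a+D}\right\}.
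$$

The proof is in Appendices B–D. Its main step traps $\rho$ between two moving barriers. If $\rho$ touched either barrier, the three sums would be out of balance, and the second layer would push it back.

## 5 Learning to Use Positional Encoding

### 5.1 A Travelling Front

For $1\le n\le D$, put

$$
\kappa_n=\kappa\Big(\frac{\log n}{\log D}\Big),\qquad t_n=\frac{\kappa_n}{3a}\big[(n+a)^3-a^3\big].
$$

**Theorem 2 (Examples are matched in order).** *Fix $\delta\in(0,1)$. Uniformly over $d\ge1$ and $\log^2D\le n\le(1-\delta)D$,*

$$
p_i(t_n)=\begin{cases}\kappa_n+o(1),&\log D\le i\le(1-\delta)n,\\[4pt]\dfrac{1+o(1)}{2(i-n)},&(1+\delta)n\le i\le D.\end{cases}
$$

Since $\kappa_n$ decreases, a matched label loses attention on its own input as later examples are matched. For large $d$, its score falls from about $1/2$ to about $1/5$, while the risk keeps improving.

### 5.2 Sharp Emergence of One-Hot Matching

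**Theorem 3 (Sharp emergence time).** *Fix $\delta\in(0,1/2)$. The following hold uniformly over $d\ge1$.*

1. *If $t\le(1-\delta)t_D$, then $\max_{i\ge\log D}p_i\le\frac12+o(1)$, and $p_D\le3/(\delta D)$ for large $D$.*
2. *If $(1+\delta)t_D\le t\le t_D/\delta$, then $\min_{i\ge\log D}p_i=1-o(1)$.*

Theorems 2 and 3 are proved in Appendix D. When the front leaves the prompt, the signal ahead of it disappears from the balance, and the matched scores rise together. By Theorem 1, the risk has no jump at leading order. An abrupt change in the attention pattern therefore need not come with an abrupt gain in ICL performance.

### 5.3 Training without Attention Mask

Now let all $2D$ example tokens see one another, with the query still hidden from them. The loss concerns only $y_{\rm q}$, so the label leakage described by Xing et al. does not occur.

**Theorem 4 (A later start and an earlier finish).** *Fix $d$ and train this model in the same way. If $\log D\le t=o(D)$, then $L(t)=\frac{d+1}{d+2}+o(1)$. If $t/D\to\infty$, then*

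$$
L(t)=(1+o(1))\Big(\frac D{4t}+\frac{d+1}D\Big).
$$

The proof is in Appendix E. All positions now learn at the same speed. Reaching risk $2(d+1)/D$ takes time asymptotic to $D^2/(4(d+1))$ without the mask, and to $t_D/8\asymp D^3$ with it.

## 6 Conclusions

Gradient flow connects the averaging and matching solutions for unstructured prompts. The weights $1/(2i)$ created by the mask give risk of order $d/\log D$ almost immediately. The same weights then make the examples get matched in order, which produces the one-third law and the cubic training time.

The analysis has several limitations. It concerns population gradient flow, fixed value matrices, a linear second layer and a loss on the final query. The error terms vanish slowly, so the constants need not be accurate for short prompts. Natural next cases are trainable PE vectors, a loss summed over all prefixes, and adaptive optimizers, which may remove the differences in speed between positions.

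# Appendix

- Appendix A proves the reduction.
- Appendix B analyzes individual attention columns.
- Appendix C controls the level $\rho$ that couples them.
- Appendix D proves Theorems 1–3.
- Appendix E proves Theorem 4.

Throughout, $D$ is large and

$$
\ell=\log D,\qquad\varepsilon=\ell^{-1/2},\qquad\beta=d/a,\qquad r=1-\lambda T.
$$

The constants $c,C>0$ and those in $O(\cdot)$ are absolute unless a dependence is stated.

## A The Reduction

*Proof of Proposition 1.* The loss is smooth, since its integrand and all parameter derivatives are locally bounded by polynomials in the data. Along the flow, the parameter norm is at most $\sqrt{tL(0)}$. Hence the solution is unique and global.

Let $G=\operatorname{diag}(R,\varsigma,I)$, with $R$ orthogonal and $\varsigma=\pm1$. The substitution $(H,y_{\rm q})\mapsto(GH,\varsigma y_{\rm q})$ preserves the data distribution. If both key–query matrices are also conjugated by $G$, the prediction is multiplied by $\varsigma$. This conjugation is therefore an isometry of the parameter space that preserves $L$ and fixes the initial point. By uniqueness, it fixes the whole trajectory. Thus

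$$
W_{KQ,1}=\operatorname{diag}(c_1I_d,0,A_1),\qquad W_{KQ,2}=\operatorname{diag}(\lambda I_d,c_2,A_2).
$$

A label token has no input component, so its logits are entries of $A_1$. Write $\phi_{ji}$ for the attention of $y_i$ to $x_j$. Only label tokens have nonzero second-layer values, so

$$
\widehat y_{\rm q}=\lambda x_{\rm q}^\top\sum_{j\le i}\phi_{ji}y_ix_j+\sum_i(A_2)_{2i,2D+1}\,y_i.
$$

The last sum does not involve $x_{\rm q}$, while the rest of $\widehat y_{\rm q}-y_{\rm q}$ is linear in $x_{\rm q}$. That sum only adds its own second moment to $L$, so its coefficients stay zero.

Given $\theta$, the vectors $y_ix_i-\theta$ and $y_ix_j$ for $j<i$ are centered and pairwise uncorrelated. Their expected squared norms are $a\|\theta\|^2$ and $d\|\theta\|^2$, respectively. Since $\mathbb E\|\theta\|^2=1$,

$$
L=\Big(1-\lambda\sum_i\phi_{ii}\Big)^2+\lambda^2\Big(a\sum_i\phi_{ii}^2+d\sum_{j<i}\phi_{ji}^2\Big).
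$$

Within each column, this expression is symmetric in the logits of the earlier inputs, and also in those of the labels. Each group therefore stays equal, which proves (1). Finally, $L\ge V/(T^2+V)$ and $V\ge aT^2/D$. ∎

## B Dynamics of the Attention Columns

### B.1 Equations of Motion

Since $\|\lambda I_d\|_F^2=d\lambda^2$, we have $\dot\lambda=\frac2d(rT-\lambda V)$. This is positive when $\lambda=0$, so $\lambda>0$ for $t>0$. Define

$$
\rho=\frac r{a\lambda},\qquad k=\frac1\rho,\qquad\tau=\int_0^t2\lambda r\,dt.
$$

Then $\rho\to\infty$ as $t\downarrow0$, and

$$
\frac1\lambda=T+a\rho,\qquad\dot\tau=\frac{2a\rho}{(T+a\rho)^2}.\tag{3}
$$

**Throughout Appendix B, assume that $\rho\ge1/10$ up to the time considered.** Appendix C verifies this. Then $0\le k\le10$ and $\tau$ is increasing. Primes denote derivatives in $\tau$. We also set

$$
\alpha(\tau)=\min\{1,\log(1+\tau)/\ell\},\qquad\tau_*=2D(1-1/\ell).
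$$

Fix the column of $y_i$ and drop its index. Let $u_p,u_q,u_s$ be its three logits, and put

$$
\tilde q=\frac q{1-p},\quad\tilde s=\frac s{1-p},\quad\nu=\beta(i-1)\tilde q^2,\quad h=(i-1)\tilde q^2+i\tilde s^2,
$$

$$
w=p-\nu(1-p),\qquad f=p(1-kp)-k\nu(1-p)^2.
$$

For $i=1$, omit $u_q$ and set $q=0$.

The negative derivatives of $L$ with respect to the three kinds of score are $2\lambda r$ times $1-kp$, $-k\beta q$ and $0$. The attention-weighted mean of these three quantities is $f$. The softmax derivative therefore gives

$$
u_p'=p(1-kp-f),\qquad u_q'=-q(k\beta q+f),\qquad u_s'=-sf.\tag{4}
$$

Substituting into $p'=p(1-p)\big(u_p'-(i-1)\tilde q u_q'-i\tilde s u_s'\big)$ yields

$$
p'=p(1-p)^2\big[(1+h)\,p\,(1-kw)-k\nu(1-p)(h-\tilde q)\big].\tag{5}
$$

For $i\ge2$, let $\Delta=u_s-u_q$ and $Y=e^{-u_q}-e^{-u_s}$. Since $qe^{-u_q}=se^{-u_s}$, equation (4) gives

$$
Y'=k\beta q^2e^{-u_q}\ge0.\tag{6}
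$$

Hence $\Delta\ge0$. We have $\tilde q=(i-1+ie^\Delta)^{-1}$, and (4) gives $|\Delta'|\le C/i$. It follows that

$$
\tilde q\le h\le\tilde s\le\frac1i,\qquad\tilde s\ge\frac1{2i},\qquad\nu\le\frac\beta{4i},\qquad|\nu'|\le\frac C{i^2}.\tag{7}
$$

In particular, $|p_i'|\le Cp_i$ for every $i$, so $|T'|\le CT$.

### B.2 Ahead of the Front

**Lemma 1 (Arrival times).** *There is an absolute integer $i_0\ge10$ with the following properties. For $i\ge i_0$, the quantity $z_i=1/p_i$ decreases from $2i$ at speed between $1/2$ and $2$ until it reaches $i_0$, at a clock time $\sigma_i$. It stays at most $i_0$ afterwards. Until arrival,*

$$
z_i=2i-\tau+O(\log i).\tag{8}
$$

*Every unit interval contains $O(1)$ arrival times. Let $\mathcal B$ be the set of indices $i\ge i_0$ that have arrived, and let $\mathcal A$ be the set of those that have not. Then*

$$
\sum_{\mathcal A}p_i^2=O(1),\qquad\sum_{\mathcal A}p_i\le\frac\ell2+O(\log\ell).
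$$

*For $\tau\le\tau_*$, the last sum equals $\ell/2+O(\log\ell)$.*

*Proof.* When $z_i\le2i$, equations (5) and (7) give

$$
z_i'=-(1-1/z_i)^2(1-k/z_i)+O(1/i)=-1+O(1/z_i).\tag{9}
$$

Choose $i_0$ so that this lies in $[-2,-1/2]$ whenever $i_0\le z_i\le2i$. This proves the claims about speed and about staying below $i_0$. Before arrival, $\int d\tau/z_i\le2\log(2i)$, which proves (8).

Let $i<j$, and consider times before either index arrives. The main term in (9) is a polynomial in $1/z_i$ with bounded coefficients, so

$$
(z_j-z_i)'=\gamma(\tau)(z_j-z_i)+O(1/i),\qquad|\gamma|\le\frac C{z_iz_j}.
$$

Here $\int|\gamma|\le C\int(z_i^{-2}+z_j^{-2})\le C$, and the time interval has length at most $4i$. Variation of constants gives

$$
z_j-z_i\ge c(j-i)-C.
$$

When $j-i$ exceeds an absolute constant, this difference exceeds $2$. Then $j$ arrives more than one unit of time after $i$. So each unit interval contains $O(1)$ arrival times, and also $O(1)$ of the values $z_i$ with $i\in\mathcal A$. The latter fact gives $\sum_{\mathcal A}p_i^2=O(1)$.

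For a large constant $C$, every index with $2i-\tau\ge C\ell$ belongs to $\mathcal A$. By (8), these indices contribute $\sum(2i-\tau)^{-1}+O(1)$ to $\sum_{\mathcal A}p_i$. This is at most $\ell/2+O(1)$, and it equals $\ell/2+O(\log\ell)$ when $\tau\le\tau_*$. There are $O(\ell)$ other indices in $\mathcal A$. By the spacing of their $z_i$, they contribute $O(\log\ell)$. ∎

For $i\ge i_0$, the lemma gives $p_i\ge1/(2i)\ge\nu_i$, and hence $0\le w_i\le1$. It also shows that arrival occurs between $i/2$ and $4i$, at $\sigma_i=2i+O(\log i)$.

### B.3 Attention on the Wrong Inputs

**Lemma 2 (Noise sums).** *For $\tau\le D\ell$ and $\alpha=\alpha(\tau)$,*

$$
\sum_{\mathcal A}\nu_i=\frac\beta4(1-\alpha)\ell+O(1),\qquad\sum_{\mathcal B}\nu_i\ge\frac\beta8\alpha\ell-O(\log\ell).
$$

*If also $\rho\le1$ and $\max_{i\ge i_0}p_i\le2/3$ on $[1,\tau]$, then $\sum_{\mathcal B}\nu_i\le\frac\beta8\alpha\ell+O(1)$.*

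*Proof.* Fix $i\ge i_0$. By (4), $u_p+(i-1)u_q+iu_s=0$ at all times. Thus

$$
e^{-u_q}=\omega\,e^{(i+1)\Delta/(2i)},\qquad\omega=(p/s)^{1/(2i)}.
$$

From (7) and $p\ge1/(2i)$,

$$
\frac12\le\omega\le\frac2{1-p},\qquad\frac{(1-p)e^{-\Delta}}{2i}\le q\le\frac{(1-p)e^{-\Delta}}i.
$$

Equation (6) gives $Y'\le20/i^2$. Also $Y=e^{-u_q}(1-e^{-\Delta})\ge\sinh(\Delta/2)$. Hence $\Delta\le40\tau/i^2$. Since $\nu\ge\beta(i-1)(2i-1)^{-2}e^{-2\Delta}$,

$$
0\le\frac\beta{4i}-\nu_i\le\frac{C(1+\tau)}{i^3}.
$$

For $i\ge\sqrt{1+\tau}$, we may therefore replace $\nu_i$ by $\beta/(4i)$ with total error $O(1)$.

Among the indices $i\ge i_0$, those with $i>2\tau$ lie in $\mathcal A$, and those with $i\le\tau/4$ lie in $\mathcal B$. The indices in between contribute $O(1)$. Harmonic summation proves the formula for $\mathcal A$, and gives

$$
\sum_{i\in\mathcal B,\ i\ge\sqrt{1+\tau}}\nu_i=\frac\beta4\Big(\alpha\ell-\frac12\log(1+\tau)\Big)+O(1).
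$$

Since $\alpha\ell\le\log(1+\tau)\le\alpha\ell+O(\log\ell)$, the lower bound follows.

For the upper bound, it remains to treat $i<\sqrt{1+\tau}$, and we may assume $\tau\ge1$. Under the extra assumptions,

$$
e^{\Delta/2}\le1+2Y\le13e^\Delta,\qquad Y'\ge\frac{ce^{-2\Delta}}{i^2}\ge\frac c{i^2(1+2Y)^4}
$$

on $[1,\tau]$. Integration gives $(1+2Y)^5\ge c\tau/i^2$. Consequently,

$$
\nu_i\le\frac{e^{-2\Delta}}i\le\frac Ci\Big(\frac{i^2}\tau\Big)^{2/5}.
$$

These bounds sum to $O(1)$ over $i<\sqrt{1+\tau}$. ∎

### B.4 Behind the Front

For a level $b$, define $\bar p_i(b)=(b+\nu_i)/(1+\nu_i)$.

**Lemma 3 (Tracking a barrier).** *Let $b(\tau)\in[1/10,1-\eta]$ be Lipschitz, with $|b'|\le B/(1+\tau)$. With constants depending only on $\eta$ and $B$, put*

$$
\chi_i=C\big(e^{-c(\tau-\sigma_i)}+i^{-2}+(1+\tau)^{-1}\big),\qquad i\in\mathcal B.
$$

*Then $\sum_{\mathcal B}\chi_i=O_{\eta,B}(1)$, and the following hold.*

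1. *If $\rho\ge b$ on $(0,\tau]$, then $p_i\ge\bar p_i(b)-\chi_i$ for $i\in\mathcal B$.*
2. *If $\rho\le b\le3/5$ on $[1,\tau]$, then $p_i\le\bar p_i(b)+\chi_i$ for $i\in\mathcal B$. Moreover, $p_i\le2/3$ on $[0,\tau]$ for all $i\ge i_0$.*

*Proof.* The bound on $\sum\chi_i$ follows from the spacing of arrivals and $|\mathcal B|\le2\tau$.

Set $\xi=\bar p_i(b)-p_i$, so that $1-w_i/b=(1+\nu_i)\xi/b$. By (7), the derivative of $\bar p_i(b)$ is at most $|b'|+C/i^2$ in absolute value.

In case 1, suppose that $\tau\ge\sigma_i$ and $\xi>0$. Then $p_i\ge1/i_0$ and $1-p_i\ge\eta/2$. Since $w_i\ge0$, we have $1-kw_i\ge1-w_i/b\ge\xi$. Equation (5) gives

$$
\xi'\le-c\xi+\frac C{i^2}+\frac B{1+\tau}.
$$

Integrating this inequality for the positive part of $\xi$, which is at most $1$ at $\sigma_i$, proves the claim.

In case 2, suppose that $\tau\ge\sigma_i$ and $\xi<0$. Since $\sigma_i\ge1$, we have $1-kw_i\le\xi$, and (5) gives $p_i'\le p_i^2(1-p_i)^2\xi<0$. As $\bar p_i(b)<2/3$, the score cannot exceed $2/3$. The displayed inequality therefore holds for $-\xi$, and the same integration applies. ∎

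## C The Level of the Matched Scores

Let $F=\sum_if_i=T-kV/a$. The equation for $\lambda$ and (3) give

$$
\dot\lambda=\frac{2rF}d,\qquad(\lambda^2)'=\frac{2F}d,\qquad a\rho'=-\frac{(T+a\rho)^3}dF-T'.\tag{10}
$$

Under the assumption of Appendix B, $(T+a\rho)^3/d\ge(T+a)/1000$ and $|T'|\le CT$. Hence, once $|F|$ exceeds an absolute constant,

$$
\rho'\text{ has the sign of }-F,\qquad|\rho'|\ge c|F|.\tag{11}
$$

We next express $F$ when $\rho\le1$. For $i\in\mathcal A$, the bound $\nu_i\le p_i$ gives $\rho f_i=\rho p_i-\nu_i+O(p_i^2)$. For $i\in\mathcal B$, we use the identity

$$
\rho f_i=w_i\big(\bar p_i(\rho)-p_i\big)-\frac{\nu_i(1-\rho)}{1+\nu_i}.
$$

The indices below $i_0$ contribute $O(1)$, and $\sum_i\nu_i^2=O(1)$. Therefore

$$
\rho F=\rho\sum_{\mathcal A}p_i-\sum_{\mathcal A}\nu_i-(1-\rho)\sum_{\mathcal B}\nu_i+\sum_{\mathcal B}w_i\big(\bar p_i(\rho)-p_i\big)+O(1).\tag{12}
$$

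The leading terms supplied by Lemmas 1 and 2 combine as

$$
\frac\rho2-\frac\beta4(1-\alpha)-\frac\beta8\alpha(1-\rho)=\frac{4+\alpha\beta}8\big(\rho-\kappa(\alpha)\big).\tag{13}
$$

Fix $\eta\in(0,1/4]$, and define two barriers.

- The upper barrier is $b_+(\tau)=\kappa(\alpha(\tau))+\varepsilon$.
- The lower barrier $b_-(\tau)$ equals $\kappa(\alpha(\tau))-\varepsilon$ for $\tau\le(2+\eta)D$. It equals $1-\eta$ for $\tau\ge(2+2\eta)D$, and is linear in between.

For large $D$, both satisfy the conditions on $b$ in Lemma 3, with $B$ depending only on $\eta$. Also $b_+\le3/5$.

**Lemma 4 (Trapping).** *For $D\ge D_0(\eta)$, we have $\rho>b_-$ for $0<\tau\le D\ell$. There is a training time $t_0\le C\varepsilon$, with clock value $\tau_0\le C\varepsilon a/(\ell+a)^2$, such that*

$$
\rho\le b_+\ \text{ on }[\tau_0,\tau_*],\qquad\rho\le2\ \text{ on }[\tau_0,D\ell].
$$

*Proof.* **Lower barrier.** Initially $\rho>b_-$. Suppose there is a first contact at some $\tau\le D\ell$. Up to this contact, $\rho\ge1/10$, so Appendix B applies. By Lemma 3, the last sum in (12) is at most $O_\eta(1)$.

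If $\tau\le(2+\eta)D$, Lemmas 1 and 2 and (13) give

$$
\rho F\le-\tfrac12\sqrt\ell+O_\eta(\log\ell).
$$

If $\tau>(2+\eta)D$, then $\mathcal A$ is empty by (8), and

$$
\rho F\le-\eta\beta\ell/8+O_\eta(\log\ell).
$$

In both cases, (11) makes $\rho'$ larger than the one-sided slopes of $b_-$. This is impossible at a first contact from above. The assumption of Appendix B thus holds for $\tau\le D\ell$.

**Initial stage.** Consider the initial interval on which $\tau\le1$ and $\rho\ge b_+$. Here $\mathcal B$ is empty, so

$$
T=\ell/2+O(\log\ell),\qquad V/a\le\beta\ell/4+O(1).
$$

Since $\rho\ge(\beta+\varepsilon)/2$, it follows that $F\ge c\sqrt\ell$. By (3), $\lambda\le C/(\ell+a)$ and $r\ge ca/(\ell+a)$. Equation (10) then gives

$$
\dot\lambda\ge\frac{c\sqrt\ell}{\ell+a},\qquad(\lambda^2)'\ge\frac{c\sqrt\ell}a.
$$

The interval must end at a time $t_0\le C\varepsilon$, with $\tau_0\le C\varepsilon a/(\ell+a)^2<1$. At that time $\rho=b_+$.

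**Upper barriers.** Suppose that $\rho\le b_+$ on $[\tau_0,\tau]$, with equality at $\tau\le\tau_*$. By Lemma 3, the last sum in (12) is at least $-O(1)$, and the extra assumptions of Lemma 2 hold. Thus

$$
\rho F\ge\tfrac12\sqrt\ell-O(\log\ell).
$$

By (11), $\rho$ cannot cross $b_+$.

Finally, $\nu_i\le p_i$ for $i\ge i_0$ implies

$$
V/a=\sum_i\big(p_i^2+\nu_i(1-p_i)^2\big)\le T+i_0.
$$

At $\rho=2$, we therefore have $F\ge T/2-i_0\ge c\ell$. By (11), $\rho$ cannot cross $2$ either. ∎

By (3), $\dot\tau$ is bounded away from zero on $[\tau_0,D\ell]$. The clock therefore reaches $D\ell$ in finite training time.

## D Proofs of Theorems 1–3

### D.1 Theorem 1

*Proof.* Take $\eta=1/4$. Let $\tau_0\le\tau\le\tau_*$, and abbreviate $\kappa=\kappa(\alpha(\tau))$. Lemmas 3 and 4 give, for $i\in\mathcal B$,

$$
|p_i-\kappa|\le\varepsilon+\nu_i+\chi_i,\qquad|p_i-\bar p_i(\rho)|\le2\varepsilon+\chi_i.\tag{14}
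$$

By (8), $|\mathcal B|=\tau/2+O(\log(2+\tau))$. Moreover, $\log(2+\tau)+\log\ell=O(\varepsilon(\ell+\tau))$. Summing (14), and using Lemmas 1 and 2 with (12) and (13), we obtain

$$
T=(1+O(\varepsilon))\frac{\ell+\kappa\tau}2,\qquad|F|\le C\varepsilon(\ell+\tau).
$$

Set $m_0=a+\ell/\beta$ and $m=m_0+\tau/2$. Since $\ell/(2\kappa)=\ell/\beta+O(\log(1+\tau))$, equation (3) yields

$$
\lambda=\frac{1+O(\varepsilon)}{\kappa m},\qquad r=(1+O(\varepsilon))\frac am,\qquad\frac{dt}{d\tau}=(1+O(\varepsilon))\frac{\kappa m^2}{2a}.
$$

Equation (1) can be written as $L=r(1-\lambda F)$. Since $\lambda F=O(\varepsilon)$,

$$
L=(1+O(\varepsilon))\,a/m.\tag{15}
$$

To integrate $dt/d\tau$, note that for $u\le\tau$,

$$
|\kappa(\alpha(u))-\kappa|\le\frac C\ell\log\frac{1+\tau}{1+u}.
$$

The logarithm has integral at most $\tau$ over $[0,\tau]$, while $\int_0^\tau m(u)^2du\ge\tau m(\tau)^2/3$. Replacing $\kappa(\alpha(u))$ by $\kappa$ therefore causes relative error $O(1/\ell)$. By Lemma 4, the interval $[0,\tau_0]$ contributes $O(\varepsilon)$ both to the true time and to the approximating integral. Hence

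$$
t=(1+O(\varepsilon))\frac\kappa{3a}(m^3-m_0^3)+O(\varepsilon).\tag{16}
$$

For $t\ge1$, equations (15) and (16) give the first expression in the theorem, with $\alpha(\tau)$ in place of $\alpha_t$. Here we used $m_0/a=1+\ell/d$.

If $\tau\le\varepsilon m_0$, then $at=O(\varepsilon m_0^3)$, so the choice of $\alpha$ only affects the error term. Otherwise, $\varepsilon m/2\le\tau\le2m$ and $at\asymp\tau m^2$. Then $\alpha_t-\alpha(\tau)=O(\log\ell/\ell)$, and the replacement is again valid. Since $L\ge a/(a+D)$, this proves the theorem up to $\tau_*$.

At $\tau_*$, equation (15) gives $L=(1+O(\varepsilon))a/(a+D)$. The loss is nonincreasing and bounded below by $a/(a+D)$, so this estimate persists. The first expression in the maximum is also nonincreasing in $t$, which completes the proof. ∎

### D.2 Theorem 2

*Proof.* Put $Q(x)=(x+a)^3-a^3$. For $\tau\asymp n\ge\ell^2$ with $\tau\le\tau_*$, equation (16) becomes

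$$
t=(1+o(1))\frac{\kappa_n}{3a}Q(\tau/2).\tag{17}
$$

Since $Q(x)/x$ is increasing, the clock value at time $t_n$ is $(2+o(1))n$.

If $\ell\le i\le(1-\delta)n$, then $\tau-\sigma_i\ge\delta n$ for large $D$. All errors in (14) are then $o(1)$, and $\kappa=\kappa_n+o(1)$. If $i\ge(1+\delta)n$, then $i\in\mathcal A$, and (8) gives $z_i=(2+o(1))(i-n)$. ∎

### D.3 Theorem 3

*Proof.* For part 1, let $n=(1-\delta/4)D$. Then

$$
t_n\ge(1-\delta/4)^3t_D>(1-\delta)t_D.
$$

At the times considered, $\tau\le(2+o(1))n<\tau_*$. Equation (8) gives $p_D\le3/(\delta D)$.

Scores in $\mathcal A$ are at most $1/10$. For $i\in\mathcal B$ with $i\ge\ell$, apply the proof of Lemma 3(2) with $b=b_+$. At arrival, $p_i=1/i_0<\bar p_i(b_+)$, so the exponential term is absent. Since $\tau\ge i/2$,

$$
p_i\le b_++\nu_i+C\big(i^{-2}+(1+\tau)^{-1}\big)\le\tfrac12+o(1).
$$

For part 2, (17) shows that $\tau_*$ is reached at time $(1+o(1))t_D$. On $[\tau_*,D\ell]$, we have $1/10\le\rho\le2$ and $cD\le T\le D$. By (3),

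$$
\dot\tau\asymp\frac a{(D+a)^2}\asymp\frac D{t_D},
$$

with absolute constants. For every sufficiently small fixed $\eta$ and large $D$, the times in part 2 therefore have clock values in $[(2+2\eta)D,D\ell]$. Lemmas 3 and 4 give

$$
p_i\ge1-\eta-\chi_i=1-\eta-o(1)
$$

for all $i\ge\ell$. Letting $\eta\to0$ proves the claim. ∎

## E Training without Attention Mask

*Proof of Theorem 4.* Fix $K\ge1$. In this proof, constants may depend on $d$ and $K$.

The reduction in Appendix A applies with sums over all $j\ne i$. The only new correlation is $\mathbb E[(y_ix_j)^\top(y_jx_i)]=1$, which adds $\sum_{j\ne i}\phi_{ji}\phi_{ij}$ to $V$. The loss is invariant under relabeling the examples, and under permuting the label logits within a column. All columns therefore share the same scores $p,q,s$, with

$$
p+(D-1)q+Ds=1,\qquad T=Dp,\qquad V=aD\big(p^2+(D-1)q^2\big).
$$

Define

$$
S=T^2+V,\qquad\zeta=T(\lambda S-T),\qquad g=-\frac{2\lambda\zeta}{DT}.
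$$

The negative derivatives of $L$ with respect to the three kinds of score are $2\lambda(r-a\lambda p)$, $-2a\lambda^2q$ and $0$. Their attention-weighted mean is $g$. Hence $\dot\lambda=-2\zeta/(dT)$, and

$$
\dot u_p=2a\lambda^2(D-1)q^2+(1-p)g,\qquad\dot u_q=-2a\lambda^2q^2-qg,\qquad\dot u_s=-sg.
$$

Work on the maximal initial subinterval of $[0,KD^2]$ on which

$$
|\zeta|\le1,\qquad\tfrac14\le T\le D^{2/3},\qquad|u_q|,|u_s|\le D^{-1/2}.\tag{18}
$$

There $\lambda\le C/T$, so every logit has velocity $O(1/(DT^2))$. The same bound holds for $\log T$ and $\log S$. Differentiating $\zeta$ gives

$$
\dot\zeta=-\frac{2S}d\zeta+O(1/D).
$$

Since $\zeta(0)=-1/4$, we obtain $|\zeta|\le\frac14e^{-ct}+C/D$.

Up to time $\ell$, all logits are $O(\ell/D)$. After that time, $\zeta=o(1)$. Put $n=e^{2u_p}$. By (18), uniformly after time $\ell$,

$$
q\sim s\sim\frac1{2D},\qquad T\sim\frac{\sqrt n}2,\qquad V\sim\frac a4\Big(1+\frac nD\Big),\qquad S\sim\frac{n+a}4,\qquad\lambda\sim\frac TS.
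$$

In particular, $g=o(\lambda^2/D)$. It follows that

$$
\dot n=(1+o(1))\frac{4an^2}{D(n+a)^2},\qquad|\dot u_q|+|\dot u_s|\le\frac CD\dot u_p.\tag{19}
$$

Thus $1-o(1)\le n\le CD$, and $u_q,u_s=O(\ell/D)$. All inequalities in (18) remain strict, so the subinterval is all of $[0,KD^2]$.

For $t\ge\ell$,

$$
L=\frac VS+\frac{\zeta^2}{ST^2}=(1+o(1))\frac{a(1+n/D)}{n+a}.
$$

By (19), $n=1+o(1)$ when $t=o(D)$, and $n\sim4at/D$ when $t/D\to\infty$. This proves both statements for $t\le KD^2$. For later times, monotonicity and $V\ge aT^2/D$ give

$$
\frac a{a+D}\le L(t)\le L(KD^2)=(1+o(1))\frac{a+1/(4K)}D.
$$

Letting $K\to\infty$ completes the proof. ∎
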